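# The Gain Hidden by Ring-Sectorial Bounds: Matching Upper and Lower Estimates in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional small-gain and small-phase analysis describes a sectorial matrix $A$ by bounds on the numerical ranges of $A$ and $A^{-1}$. We ask how far $\|A\|$ can exceed the numerical radius $r(A)$ under such bounds. Let $A$ be $n\times n$ with $n\ge2$, let its phase sector have half-width at most $\alpha<\pi/2$, and let $r(A)r(A^{-1})\le1+\rho^2$. We prove that the largest relative excess is $\alpha\min\{\alpha,\sqrt{\alpha\rho},\sqrt n\,\rho\}$ up to absolute constant factors. The first regime is that of Drury's inequality; the other two improve on it. For $n=2$ the excess is found in closed form. As $\rho\to0$ with $\alpha$ fixed, we find its leading constant for every even $n$ and, in variational form, for unrestricted $n$. For an even number of subsystems with common bounds, this gives the best series composition rule for the numerical radius that these data allow.

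## I. Introduction

Ponomarev [1] extends the small-gain-or-phase theorem [2] to nested series, parallel, and feedback interconnections. Each subsystem is summarized by bounds on six functions $\mathcal S(A)$: the numerical radii $r$, Crawford numbers $c$, and phase sectors $\Phi$ of $A$ and of $A^{-1}$.

### A. Does a Thin Ring Control the Gain?

For two sectorial factors with $\delta(A_1)\delta(A_2)<1$, the series rule [1, Theorem 3] gives
$$r(A_2A_1)\le\big(1+\delta(A_1)\delta(A_2)\big)\,r(A_1)\,r(A_2),\tag{1}$$
where $\delta$ is the Crawford defect. It is observed in [1] that (1) is loose for unitary factors, and that bounding the norms through $\mathcal S$ can do better.

Neither route uses $r(A^{-1})$, although this number belongs to $\mathcal S(A)$ and can be decisive. By Stampfli's theorem [3], $r(A)r(A^{-1})=1$ forces $A$ to be a multiple of a unitary matrix, and then no correction is needed. We determine the correction that is needed when the product exceeds $1$.

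### B. Earlier Bounds on the Norm

Put $r(A)r(A^{-1})=1+\rho^2$, and let $\alpha$ be the half-width of $\Phi(A)$.

Drury [4] proved that $\|A\|/r(A)\le\sqrt{1+\sin^2\alpha}$. The constant is attained by $2\times2$ matrices; see also Li and Wang [5]. This bound ignores $\rho$.

Badea and Crouzeix [6] proved that $\|A\|/r(A)\le1+\sqrt{2\rho}+O(\rho)$ and that the exponent of $\rho$ is optimal. This bound ignores $\alpha$, and their examples are not sectorial.

Together these results bound the excess by a multiple of $\min\{\alpha^2,\sqrt\rho\}$. That can be far from the truth. At $\rho=\alpha^4$ both terms equal $\alpha^2$. We show that the true order is $\alpha^{7/2}$ in unrestricted dimension and $\alpha^5$ in any fixed dimension $n\ge2$.

### C. Proposed Approach

The upper bounds start, as in [6], from Ando's description of the numerical radius [7]. We apply it to $A$ and $(A^*)^{-1}$ separately and study the *difference* of the two resulting Hermitian matrices. The phase sector makes this difference vary slowly along orbits of the unitary polar factor. A telescoping estimate, in the manner of Kato's smoothness method [8], bounds its square sum along the same orbits. These two facts together force it to be small.

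For the lower bounds we couple well-separated eigenvalues of a diagonal unitary matrix. The coupling raises the norm to first order and the numerical radius only to second order. This pattern comes from the example in [6]; we confine it to a sector and estimate it with a sharp constant. A related second-order effect is known for Schrödinger operators constrained under both signs of the potential [9].

### D. Some Comments

Our results concern gain, and leave the phase and Crawford number rules of [1] unchanged. They describe what can be inferred from $\mathcal S$-bounds when no separate norm bound is supplied. Optimality of the series rule is asserted for an even number of factors with common bounds.

### E. Structure of the Paper

Sections II–IV contain the notation, the problem, and the known tools. Section V states the results, Section VI discusses them, and Section VII gives two examples. The longer proofs are in the appendices.

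## II. Notation

The imaginary unit is $j$, and $\|\cdot\|$ is the 2-norm. We write $A^{-*}=(A^*)^{-1}$ and $\operatorname{Re}A=(A+A^*)/2$. For Hermitian $X$, let $\operatorname{sp}(X)=(\lambda_{\max}(X)-\lambda_{\min}(X))/2$.

The numerical range is $\mathcal W(A)=\{x^*Ax:\|x\|=1\}$. The largest and smallest moduli of its points are $r(A)$ and $c(A)$. A matrix is *sectorial* if $c(A)>0$. In that case $\Phi(A)$ is the arc of arguments of $\mathcal W(A)$, and the *Crawford defect* [1] is
$$\delta(A)=\sqrt{\frac1{c(A)c(A^{-1})}-1}.$$

Given $\rho>0$, we always write $R=\sqrt{1+\rho^2}=\cosh\tau$, so that $\rho=\sinh\tau$.

## III. Problem Statement

**Definition 1 (Radial defect).** The radial defect of an invertible matrix $A$ is $\sqrt{r(A)r(A^{-1})-1}$.

**Definition 2 (Gain excess).** Let $n\ge2$, $0<\alpha<\pi/2$, and $\rho>0$. Define
$$E_n(\alpha,\rho)=\sup\frac{\|A\|}{r(A)}-1,$$
where $A$ ranges over sectorial $n\times n$ matrices with $\operatorname{diam}\Phi(A)\le2\alpha$ and radial defect at most $\rho$. Let $E_\infty=\sup_nE_n$.

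**Problem 1.** Find $E_n(\alpha,\rho)$ and the limit it places on series composition.

Call a sectorial matrix *normalized* if
$$r(A)\le R,\qquad r(A^{-1})\le R,\qquad\Phi(A)\subseteq\operatorname{arc}[-\alpha,\alpha].\tag{2}$$
Any matrix in Definition 2 can be multiplied by a scalar so that (2) holds with $r(A)=R$. Conversely, a normalized matrix is covered by Definition 2 and has $\|A\|/r(A)\ge\|A\|/R$. Hence
$$1+E_n(\alpha,\rho)=\sup\{\|A\|/R:A\text{ is }n\times n\text{ and normalized}\}.\tag{3}$$
Appending an identity block preserves (2), so $E_n$ is nondecreasing in $n$.

## IV. Preliminaries

**Proposition 1 (Drury [4]).** If $A$ is sectorial and $\operatorname{diam}\Phi(A)\le2\alpha$, then $\|A\|\le r(A)\sqrt{1+\sin^2\alpha}$.

**Proposition 2 (Ando [7]).** If $r(A)\le R$, there is a Hermitian $Z$ such that
$$\begin{bmatrix}I+Z&A/R\\A^*/R&I-Z\end{bmatrix}\succeq0.\tag{4}$$

The Crawford defect dominates both of our parameters.

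**Lemma 1.** For sectorial $A$, both the radial defect and $\tan(\frac12\operatorname{diam}\Phi(A))$ are at most $\delta(A)$.

*Proof.* The points of $\mathcal W(A^{-1})$ are $\bar z/\|Ax\|^2$, where $\|x\|=1$ and $z=x^*Ax$. Such a point has modulus at most $1/|z|$. Thus $r(A^{-1})\le1/c(A)$ and, by symmetry, $r(A)\le1/c(A^{-1})$. This proves the first claim.

Let $\operatorname{diam}\Phi(A)=2\beta$, and take $z_1,z_2\in\mathcal W(A)$ on the two extreme rays. The segment joining them meets the bisector at distance at most $\sqrt{|z_1z_2|}\cos\beta$ from $0$. The corresponding points of $\mathcal W(A^{-1})$ give $c(A^{-1})\le\cos\beta/\sqrt{|z_1z_2|}$. Hence $c(A)c(A^{-1})\le\cos^2\beta$. ∎

## V. Main Results

### A. Three Regimes

**Theorem 1.** There is an absolute constant $c_0>0$ such that, for all $n\ge2$, $0<\alpha<\pi/2$, and $\rho>0$,
$$c_0\,\alpha\min\{\alpha,\sqrt{\alpha\rho},\sqrt n\,\rho\}\le E_n(\alpha,\rho)\le\sin\alpha\cdot\min\{\tfrac12\alpha,\,3\sqrt{\alpha\rho},\,\sqrt n\,\rho\}.\tag{5}$$
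The lower bound holds already over real matrices with $\delta(A)\le\tan\alpha$.

Moreover, if $\rho\le\alpha/3000$, some real $n\times n$ matrix satisfies
$$r(A^{\pm1})\le R,\qquad c(A^{\pm1})\ge\cos\alpha,\qquad\Phi(A^{\pm1})\subseteq\operatorname{arc}[-\alpha,\alpha],\tag{6}$$
and
$$\|A\|\ge R\Big(1+\frac\alpha{25}\min\{\sqrt{\alpha\rho},\sqrt n\,\rho\}\Big).\tag{7}$$

*Proof.* See Appendix C.

The three regimes are as follows.

| Radial defect | Order of $E_n$ |
|---|---|
| $\rho\ge\alpha$ | $\alpha^2$ |
| $\alpha/n\le\rho\le\alpha$ | $\alpha^{3/2}\rho^{1/2}$ |
| $\rho\le\alpha/n$ | $\sqrt n\,\alpha\rho$ |

**Remark 1 (Adding the Crawford defect).** By Lemma 1, $\tan\alpha$ is the smallest defect bound compatible with a phase sector of half-width $\alpha$. Even this bound does not change the order of the excess.

### B. Leading Constants

Call a symmetric measurable function $K\ge0$ on $[-\alpha,\alpha]^2$ *admissible* if $\int K(x,y)^2\,dy\le1/\pi$ for almost every $x$. Let $\mathcal H_K$ be the integral operator on $L^2[-\alpha,\alpha]$ with kernel $|\sin\frac{x-y}2|\,K(x,y)$, and put
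$$\kappa(\alpha)=\sup\{\|\mathcal H_K\|:K\text{ admissible}\}.$$

**Theorem 2.** Fix $\alpha\in(0,\pi/2)$ and let $\rho\to0$.

(a) For fixed $n\ge2$,
$$\big(\sqrt{\lfloor n/2\rfloor}-o(1)\big)\,\rho\sin\alpha\le E_n(\alpha,\rho)\le\big(\sqrt{n/2}+o(1)\big)\,\rho\sin\alpha.$$

(b) $E_\infty(\alpha,\rho)=(\kappa(\alpha)+o(1))\sqrt\rho$, where
$$(2/3)^{3/2}\le\frac{\kappa(\alpha)}{\sqrt{\alpha/\pi}\,\sin\alpha}\le1.\tag{8}$$

*Proof.* See Appendix D.

### C. Two Channels

**Theorem 3.** Let $0<\alpha<\pi/2$ and $\rho>0$. Put $a=\sin\alpha$ and $t=\min\{\rho/R,\ a/\sqrt{1+2a^2}\}$. Then
$$1+E_2(\alpha,\rho)=\sqrt{1-t^2}\,\Big(at+\sqrt{1+a^2t^2}\Big).\tag{9}$$
This equals Drury's constant if and only if $\rho^2\ge a^2/(1+a^2)$.

*Proof.* See Appendix E.

### D. Series Connection

**Theorem 4.** Let $n\ge2$ and $B=A_N\cdots A_1$, where the $n\times n$ sectorial factors satisfy
$$r(A_k)\le\hat r_k,\qquad r(A_k^{-1})\le\hat r_k',\qquad\Phi(A_k)\subseteq\hat\Phi_k.$$
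Assume that $\hat\Phi_k$ is an arc of length $2\alpha_k\in(0,\pi)$ and that $\rho_k^2=\hat r_k\hat r_k'-1>0$.

(a) We have
$$r(B)\le\|B\|\le\prod_{k=1}^N\hat r_k\big(1+E_n(\alpha_k,\rho_k)\big).\tag{10}$$

(b) If $N$ is even and the bounds do not depend on $k$, the right-hand side of (10) is the supremum of $r(B)$.

(c) Let $N$ be even and $\rho\le\alpha/3000$. Any upper bound on $r(B)$ valid for all factors satisfying the six bounds (6) is at least the $N$th power of the right-hand side of (7).

*Proof.* Part (a) follows from Definition 2 and submultiplicativity of the norm.

For (b), let $[\psi]$ be the center of the common arc. Choose a nearly extremal $A$ in Definition 2, scaled so that $r(A)=\hat r$ and $\Phi(A)$ is centered at $0$. Both $e^{j\psi}A$ and $e^{j\psi}A^*$ satisfy the given bounds. Alternating them gives $B=e^{jN\psi}(A^*A)^{N/2}$, so $r(B)=\|A\|^N$.

For (c), alternate the matrix in (7) with its transpose. ∎

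## VI. Discussion

### A. How Loose Is the Original Series Rule?

Consider two factors with common values of $\alpha$, $\rho$, and $\delta$. By Lemma 1, the correction in (1) is at least $\max\{\tan^2\alpha,\rho^2\}$. The optimal correction based on $\alpha$ and $\rho$ is $(1+E_n)^2-1$. It is at most $\sin^2\alpha$ and tends to zero with $\rho$.

For unequal factors, (1) can be better than (10), for example when one factor is scalar. Both should then be computed.

### B. How Large Must an Extremal Matrix Be?

Without information on the inverse, $2\times2$ matrices are extremal. With it, no fixed size suffices. For $\rho\le\alpha$, Theorem 1 shows that
$$E_n\ge\tfrac12E_\infty\quad\Longrightarrow\quad n\ge\frac{c_0^2\,\alpha}{4\rho}.$$
A composition rule that ignores the number of channels must therefore pay order $\sqrt\rho$ for fixed $\alpha$. A rule that knows a fixed number of channels pays order $\rho$.

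## VII. Examples

### A. Two Nearly Lossless Subsystems

Let two factors have phase half-width $\pi/6$ and radial defect $0.05$. The factor multiplying $r(A_1)r(A_2)$ is at least $4/3$ in (1) and equals $1.25$ by Drury's inequality. Theorem 1 reduces it to $1.1025$ for $n=4$. For $n=2$, Theorem 3 gives the optimal value, approximately $1.049$.

### B. A Loop Whose Robust Stability Depends on the Channel Count

Fix $\alpha$, and let $N$ be the least even integer with $N\ge25\alpha^{-3/2}\rho^{-1/2}$. Connect $N$ static real blocks satisfying (6) in series, and close a positive feedback loop through $\frac1{2(s+1)}I$. The state equation is
$$\dot x=(-I+\tfrac12B)x.$$

For fixed $n$, Theorems 1 and 4 give $\|B\|\le R^N(1+\sqrt n\,\alpha\rho)^N$, which tends to $1$ as $\rho\to0$. Every such loop is therefore internally stable for small $\rho$.

Now let $n\ge\alpha/\rho$ and $\rho\le\alpha/3000$, and alternate the matrix in (7) with its transpose. Then $B$ has the eigenvalue $\|A\|^N\ge2$, so the loop is not internally stable. The diagram and all six bounds are unchanged, and the product of the numerical radii is at most $R^N\to1$.

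## VIII. Conclusions

The phase sector and the two numerical radii determine the worst-case gain through three regimes, one of which depends on the dimension. This fixes the best series rule for an even number of factors with common bounds.

We have not found a closed form for $\kappa(\alpha)$, the exact leading constant for odd $n$, or the leading constant when $n\rho$ is comparable to $\alpha$.

## Appendix A. A Lemma for the Upper Bounds

Let $A$ be normalized, with polar decomposition $A=Ue^H$. Then $A^{-*}=Ue^{-H}$.

If $Uv=\lambda v$, then $v^*Av=\lambda\,v^*e^Hv$. Hence the eigenvalues of $U$ have arguments in $[-\alpha,\alpha]$, and
$$|v^*U^kv|\ge\cos k\alpha\qquad(\|v\|=1,\ |k|\alpha\le\pi/2).\tag{11}$$
The nonzero eigenvalues of $Uvv^*U^*-vv^*$ are $\pm\sqrt{1-|v^*Uv|^2}$. Thus, for Hermitian $X$ and unit $v$,
$$|v^*(U^*XU-X)v|\le2\operatorname{sp}(X)\sin\alpha.\tag{12}$$

Let $Z_+$ and $Z_-$ satisfy (4) for $A$ and $A^{-*}$, respectively. Invertibility implies $\|Z_\pm\|<1$. Taking Schur complements gives
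$$R^2\,U^*(I+Z_\pm)U\succeq e^{\pm H}(I-Z_\pm)^{-1}e^{\pm H}.\tag{13}$$
Compressing (4) to the pair $(Uv,v)$ gives, for unit $v$,
$$(v^*e^{\pm H}v)^2\le R^2(1+v^*U^*Z_\pm Uv)(1-v^*Z_\pm v).\tag{14}$$
Put $Y=(Z_++Z_-)/2$ and $D=(Z_+-Z_-)/2$.

**Lemma 2.**

(a) If $v$ is a unit eigenvector for the largest eigenvalue of $H$, then
$$\|A\|/R-1\le\tfrac12v^*(U^*Z_+U-Z_+)v\le\operatorname{sp}(Z_+)\sin\alpha.$$

(b) $\det(I-Z_+^2)\det(I-Z_-^2)\ge R^{-4n}$.

(c) $\|Y\|\le\rho$ and $\|D\|^2\le16\alpha\rho/\pi+2\rho^2$.

*Proof.* Part (a) follows from (14), the arithmetic–geometric mean inequality, and (12). For (b), multiply the determinants of the two inequalities (13).

For (c), put $\sigma=\rho/R$, so that $R^2(1-\sigma^2)=1$. Averaging the two block matrices (4) and using $\cosh H\succeq I$ gives
$$1\le R^2(1+v^*U^*YUv)(1-v^*Yv).$$
Choose first $v$ to be a top eigenvector of $Y$, and then $Uv$ to be a bottom eigenvector. This yields $\|Y\|\le\sigma\le\rho$. This step is the argument of [6, Lemma 2.1].

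Now take any unit $v$. Put $v_k=U^kv$, $y_k=v_k^*Yv_k$, $d_k=v_k^*Dv_k$, and
$$P_k=\sqrt{(1+y_k)^2-d_k^2},\qquad Q_k=\sqrt{(1-y_k)^2-d_k^2}.$$
Multiply the two inequalities (14) at $v_k$. Since $(v_k^*e^Hv_k)(v_k^*e^{-H}v_k)\ge1$, we get $R^2P_{k+1}Q_k\ge1$.

It follows that $P_{k+1}+Q_k\ge2/R\ge2-\rho^2$. Since $P_k,Q_k\le1+\sigma$, it also follows that $P_k,Q_k\ge1-\sigma$. On the other hand, concavity of the square root gives
$$P_k+Q_k\le2-\frac{d_k^2}{2(1+y_k)}-\frac{d_k^2}{2(1-y_k)}\le2-d_k^2.$$
Therefore
$$\sum_{|k|\le L}d_k^2\le(1-P_{-L})+(1-Q_L)+\sum_{k=-L}^{L-1}(2-P_{k+1}-Q_k)\le2\rho+2L\rho^2.\tag{15}$$

Choose $v$ to be an eigenvector of $D$ with eigenvalue $\pm\|D\|$, and let $L=\lfloor\pi/(4\alpha)\rfloor$. By (11), for $|k|\le L$,
$$|d_k|\ge\|D\|\,(2|v^*v_k|^2-1)\ge\|D\|\cos2k\alpha.$$
For $0\le k\le L$ we have $\cos^22k\alpha+\cos^22(L-k)\alpha\ge1$. Hence
$$\sum_{|k|\le L}\cos^22k\alpha\ge\max\{L,1\}\ge\frac\pi{8\alpha}.$$
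Substitution in (15) proves (c). ∎

## Appendix B. A Lemma for the Lower Bounds

Let $M$ be a positive integer, and let $\theta_p$ be distinct points of $(2\pi/M)\mathbb Z\cap(-\pi/2,\pi/2)$. Put
$$\sigma_{pq}=\Big|\sin\frac{\theta_p-\theta_q}2\Big|,\qquad U^{1/2}=\operatorname{diag}(e^{j\theta_p/2}).$$
For a symmetric matrix $K$ with nonnegative entries, define
$$H=(\sigma_{pq}K_{pq}),\qquad h=\|H\|,\qquad A=U^{1/2}e^HU^{1/2}.\tag{16}$$
Then $A^{-*}=U^{1/2}e^{-H}U^{1/2}$. Both $A$ and $A^{-*}$ lie within $e^h-1$ of $U$. By the Perron–Frobenius theorem, $\|A\|=e^h$.

**Lemma 3.** Let $0<\varepsilon\le1/10$ and $0<\eta\le1/2$. Suppose that $K_{pq}=0$ whenever $\sigma_{pq}<2\eta$, that $h\le\varepsilon\eta^2$, and that all columns of $K$ have norm at most $\nu$, where
$$\nu^2\le(1-2\varepsilon)^2\,\frac{2\rho}M\tanh\frac{M\tau}2.\tag{17}$$
Then $r(A)\le R$ and $r(A^{-1})\le R$.

*Proof.* Fix $\phi\in\mathbb R$. Let $C$ and $S$ be diagonal with entries $C_p=\cos\frac{\theta_p-\phi}2$ and $S_p=\sin\frac{\theta_p-\phi}2$. The Hermitian parts of $e^{-j\phi}A$ and $e^{-j\phi}A^{-*}$ are $CGC-SGS$ with $G=e^{\pm H}$. We must show that
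$$q=x^*(CGC-SGS)x\le R\|x\|^2.$$

Since $(1-h)I\preceq G\preceq I\pm H+\frac12e^hH^2$,
$$q\le\|x\|^2-(2-h)\|Sx\|^2+|x^*CHCx|+\tfrac12e^h\|HCx\|^2.\tag{18}$$

Write $x=u+w$, where $u$ retains the coordinates with $|S_p|<\eta$. Put $a=\|Su\|$ and $b=\|Sw\|$, so that $\|w\|\le b/\eta$. Any two retained indices have $\sigma_{pq}<2\eta$, and hence $u^*CHCu=0$.

Let $\tilde K_{pq}=\operatorname{sign}(\theta_p-\theta_q)K_{pq}$. Then $H=S\tilde KC-C\tilde KS$. Entrywise comparison gives $\|\tilde K\|\le\|K\|\le h/(2\eta)\le\varepsilon\eta/2$. Consequently
$$HCu=Sg+f,\qquad g=\tilde KC^2u,\qquad\|f\|\le\varepsilon\eta a/2.$$
It follows that
$$|x^*CHCx|\le2b\|Cg\|+\varepsilon ab+\varepsilon b^2,\qquad\|HCx\|\le\|Sg\|+\tfrac\varepsilon2(a+b).$$
Using $h\le\varepsilon/4$ and $e^h(1+\varepsilon)\le1+2\varepsilon$, the second estimate gives
$$\tfrac12e^h\|HCx\|^2\le\tfrac12(1+2\varepsilon)\|Sg\|^2+0.3\,\varepsilon(a^2+b^2).$$
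Insert these bounds in (18), and put $\gamma=1-2\varepsilon$. Maximizing over $b$ and using $\|Cg\|^2+\|Sg\|^2=\|g\|^2$, we obtain
$$q\le\|x\|^2-2\gamma(a^2+b^2)+2b\|Cg\|+\frac{\|Sg\|^2}{2\gamma}\le\|x\|^2-2\gamma a^2+\frac{\|g\|^2}{2\gamma}.\tag{19}$$

Now $\|g\|\le\nu\sum|u_p|$. The Cauchy–Schwarz inequality gives
$$\|g\|^2\le\nu^2\,\Sigma\,\big((R-1)\|u\|^2+2a^2\big),\qquad\Sigma=\sum_p\frac1{\cosh\tau-\cos(\theta_p-\phi)}.$$
Summing the Poisson series $\sinh\tau/(\cosh\tau-\cos\theta)=\sum_{l\in\mathbb Z}e^{-|l|\tau}e^{jl\theta}$ over all $M$ lattice points shows that $\Sigma\le(M/\rho)\coth(M\tau/2)$.

By (17), $\nu^2\Sigma\le2\gamma^2$. Thus (19) gives $q\le\|x\|^2+\gamma(R-1)\|u\|^2\le R\|x\|^2$. ∎

## Appendix C. Proof of Theorem 1

*Upper bound.* Proposition 1 gives $E_n\le\frac12\sin^2\alpha$, which proves the first term.

If $\rho>\alpha/16$, the second term exceeds the first. Otherwise Lemma 2(c) gives
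$$\|Z_\pm\|\le\|Y\|+\|D\|\le\Big(\tfrac14+\sqrt{16/\pi+1/8}\Big)\sqrt{\alpha\rho}\le3\sqrt{\alpha\rho},$$
and Lemma 2(a) applies.

For the third term, let $z_1,z_n$ be the extreme eigenvalues of $Z_+$. The function $\log(1-z^2)$ is even and concave, so Lemma 2(b) gives
$$(1-\operatorname{sp}(Z_+)^2)^2\ge(1-z_1^2)(1-z_n^2)\ge R^{-4n}.$$
Hence $\operatorname{sp}(Z_+)^2\le1-R^{-2n}\le n\rho^2$, and Lemma 2(a) applies again.

*Lower bound.* First suppose that $\rho\le\alpha/3000$. Set
$$m=\min\Big\{\Big\lfloor\frac n2\Big\rfloor,\Big\lfloor\frac\alpha{11\rho}\Big\rfloor\Big\}\ge\frac1{12}\min\Big\{n,\frac\alpha\rho\Big\},\qquad M=\Big\lceil\frac{6\pi m}\alpha\Big\rceil\le\frac{22m}\alpha.$$
Choose $m$ lattice points in $[\alpha/3,2\alpha/3]$, together with their negatives. Put $\nu=\rho/2$. Let $K_{pq}=\nu/\sqrt m$ for angles of opposite signs, and $K_{pq}=0$ otherwise. The columns of $K$ have norm $\nu$, and $\|K\|=\nu\sqrt m$.

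On the support of $K$ we have $0.3\alpha\le\sigma_{pq}\le2\alpha/3$. Therefore
$$0.15\,\alpha\rho\sqrt m\le h\le\tfrac13\alpha\rho\sqrt m\le0.002\,\alpha^2.$$
Take $\eta=0.15\alpha$ and $\varepsilon=1/10$, so that $h\le\varepsilon\eta^2$. Since $M\tau/2\le1$ and $\tau\ge0.99\rho$, the right-hand side of (17) is at least $0.64\cdot0.99\cdot\tanh(1)\,\rho^2>\nu^2$. Lemma 3 gives $r(A^{\pm1})\le R$.

The matrices $A$ and $A^{-*}$ lie within $0.003\alpha^2$ of $U$. The set $\mathcal W(U)$ is at distance at least $\sin(\alpha/3)\ge0.3\alpha$ from the lines bounding the sector. Its real parts are at least $\cos(2\alpha/3)\ge\cos\alpha+0.1\alpha^2$. This proves (6), with $\operatorname{Re}A^{\pm1}\succeq(\cos\alpha)I$. In particular, $\delta(A)\le\tan\alpha$.

Furthermore,
$$\frac{\|A\|}R-1\ge h-\frac{\rho^2}2\ge\frac{\alpha\rho\sqrt m}7\ge\frac\alpha{25}\min\{\sqrt n\,\rho,\sqrt{\alpha\rho}\},$$
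which is (7).

Let $\Pi$ exchange the coordinates $\theta$ and $-\theta$. The antiunitary involution $x\mapsto\Pi\bar x$ commutes with $A$, so $A$ is real in an orthonormal basis of its fixed vectors. An identity block brings the size up to $n$ and preserves (6) and (7).

If $\rho>\alpha/3000$, use the matrix constructed for $\rho'=\alpha/3000$. It has $\|A\|/r(A)-1\ge\alpha^2/75000$. Thus (5) holds with $c_0=10^{-5}$, a value we have not tried to optimize. ∎

## Appendix D. Proof of Theorem 2

*A common expansion.* Use the notation of Appendix A, and let $b$ be a small upper bound for $\rho$, $\|H\|$, and $\|Z_\pm\|$. By (14), $e^{\|H\|}\le R(1+\max\|Z_\pm\|)$. Lemma 2 therefore permits $b=O(\rho)$ for fixed $n$, and $b=O(\sqrt\rho)$ uniformly in $n$.

The logarithm is operator monotone. Apply it to (13), and let $T_\pm\succeq0$ be the left side minus the right side. For $\|X\|,\|W\|=O(b)$, comparison of power series gives $\log(e^Xe^We^X)=2X+W+O(b^3)$, with a dimension-free remainder. Hence
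$$T_\pm=\rho^2I+U^*Z_\pm U-Z_\pm\mp2H-\tfrac12(U^*Z_\pm^2U+Z_\pm^2)+O(b^3).\tag{20}$$
With $F=Y^2+D^2$, averaging gives
$$0\preceq\tfrac12(T_++T_-)=\rho^2I+U^*YU-Y-\tfrac12(U^*FU+F)+O(b^3).\tag{21}$$

*Upper bound in (a).* Taking the trace of (21) shows that $\operatorname{tr}D^2\le n\rho^2+O(\rho^3)$ and $T_\pm=O(\rho^2)$. Subtracting the two equations (20) now gives
$$H=\tfrac12(U^*DU-D)+O(\rho^2).$$
Since $\operatorname{sp}(D)^2\le\frac12\operatorname{tr}D^2$, inequality (12) yields $\|H\|\le\sqrt{n/2}\,\rho\sin\alpha+O(\rho^2)$. Now use (3).

*Lower bound in (a).* Let $m=\lfloor n/2\rfloor$. Fix $0<\alpha'<\alpha$ and a small $\varepsilon>0$. Fix $M$ so large that $[\alpha',\alpha)$ contains $m$ lattice points, and use these points and their negatives.

Couple the two groups as in Appendix C, with $\nu=(1-3\varepsilon)\rho$ and $2\eta=\sin\alpha'$. The right-hand side of (17) is asymptotic to $(1-2\varepsilon)^2\rho^2$, and $h\to0$. For small $\rho$, Lemma 3 and $\|A-U\|\to0$ therefore show that $A$ is normalized. Also $h\ge\nu\sqrt m\sin\alpha'$. Let $\rho\to0$, and then let $\varepsilon\to0$ and $\alpha'\to\alpha$.

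*Upper bound in (b).* Conjugate (21) by $U^k$ and sum over $-L-1\le k\le L$. The terms containing $Y$ telescope, and $\|Y\|\le\rho$. For fixed $L$ this gives, uniformly in $n$,
$$\sum_{|k|\le L}\|DU^kx\|^2\le\big(2\rho+O(\rho^{3/2})\big)\|x\|^2.\tag{22}$$

Fix $\varepsilon>0$. Partition $[-\alpha,\alpha]$ into intervals $J_p$ of equal length $\ell$, with midpoints $x_p$. Let $\Pi_p$ be the corresponding spectral projections of $U$. For each $p$, choose a trigonometric polynomial $g_p(z)=\sum c_kz^k$ such that
$$|g_p(e^{jx})|\ge1\ \text{ on }J_p,\qquad\sum|c_k|^2\le(1+\varepsilon)\frac\ell{2\pi}.$$
It exists by Parseval's identity and uniform approximation of a continuous majorant of the indicator of $J_p$.

Every unit $f\in\operatorname{ran}\Pi_p$ equals $g_p(U)x$ for some $\|x\|\le1$. By (22) and the Cauchy–Schwarz inequality, for small $\rho$,
$$\|Df\|^2\le(1+2\varepsilon)\,\ell\rho/\pi.\tag{23}$$

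Write the vector of Lemma 2(a) as $v=\sum a_pf_p$, with $a_p>0$ and unit $f_p\in\operatorname{ran}\Pi_p$. Put $k_{pq}=|f_p^*Df_q|$, and let $k_{pq}=0$ for absent indices. In Lemma 2(a), replace $Z_+$ by $D$ and then $U$ by $\sum e^{jx_p}\Pi_p$. This gives
$$\frac{\|A\|}R-1\le\sum_{p,q}a_pa_q\Big|\sin\frac{x_p-x_q}2\Big|\,k_{pq}+\frac\ell2\|D\|+\rho.\tag{24}$$

By Bessel's inequality and (23), the step function
$$K=\frac{k_{pq}}{\ell\sqrt{(1+2\varepsilon)\rho}}\quad\text{on }J_p\times J_q$$
is admissible. In particular, $\|K\|_{L^2}\le1$. Test $\mathcal H_K$ on the unit function equal to $a_p/\sqrt\ell$ on $J_p$. The sine factor differs from its midpoint value by at most $\ell/2$, so the sum in (24) is at most $\sqrt{(1+2\varepsilon)\rho}\,(\kappa(\alpha)+\ell/2)$.

Since $\|D\|=O(\sqrt\rho)$, letting $\rho\to0$ and then $\ell,\varepsilon\to0$ proves the upper bound.

*Lower bound in (b).* Take an admissible $K$ and average it over the cells of a fine square grid. Jensen's inequality shows that it stays admissible. Set it to zero on the boundary cells and where $|\sin\frac{x-y}2|<2\eta$. For a fine grid and small $\eta$, these operations change $K$ arbitrarily little in $L^2$, and hence change $\|\mathcal H_K\|$ arbitrarily little. Denote the result again by $K$.

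Let $M=\lceil\rho^{-2}\rceil$. Use the lattice points of $[-\alpha,\alpha]$ outside its first and last grid intervals, and set
$$K_{pq}=(1-3\varepsilon)\sqrt\rho\;\frac{2\pi}M\,K(\theta_p,\theta_q).$$
As $\rho\to0$, the squared column norms are at most $(1-3\varepsilon)^2(2\rho/M)(1+o(1))$, and $\tanh(M\tau/2)\to1$. Thus (17) holds for small $\rho$.

The kernel is bounded and continuous almost everywhere, so its sampled step kernels converge in $L^2$. Hence $h/\sqrt\rho\to(1-3\varepsilon)\|\mathcal H_K\|$. For small $\rho$ the matrix (16) is therefore normalized, and $\|A\|/R=1+h+O(\rho)$. This proves the lower bound.

*Proof of (8).* For unit $f\ge0$,
$$\iint\sin^2\frac{x-y}2\,f(x)^2f(y)^2\,dx\,dy=\frac12\Big(1-\Big|\int e^{jx}f(x)^2dx\Big|^2\Big)\le\frac{\sin^2\alpha}2.$$
Together with $\|K\|_{L^2}^2\le2\alpha/\pi$, the Cauchy–Schwarz inequality gives the upper bound.

For the lower bound, let $K=(2\pi\alpha/3)^{-1/2}$ when $x$ and $y$ have opposite signs and $|x|,|y|\ge\alpha/3$, and let $K=0$ otherwise. Test on a function constant on $\{|x|\ge\alpha/3\}$. Since $\sin t\ge(t/\alpha)\sin\alpha$ on $[0,\alpha]$, the sine factor has mean at least $\frac23\sin\alpha$ on the support. Hence $\|\mathcal H_K\|\ge\frac23\sin\alpha\sqrt{2\alpha/(3\pi)}$. ∎

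## Appendix E. Proof of Theorem 3

As in [5], we use the characteristic polynomials of rotated Hermitian parts. Let $g(a,t)$ be the right-hand side of (9). It is nondecreasing in $a$, and
$$\partial_t\log g=\frac a{\sqrt{1+a^2t^2}}-\frac t{1-t^2}.$$
Thus $g$ increases in $t$ up to $t_*(a)=a/\sqrt{1+2a^2}$ and then decreases. Its maximum is $\sqrt{1+a^2}$. It suffices to prove that $1+E_2=\max_{0\le t\le\rho/R}g(a,t)$.

*Upper bound.* Let $A$ be covered by Definition 2 with $n=2$. After multiplication by a scalar, the sectorial decomposition [10] gives
$$A=T^*\operatorname{diag}(e^{j\beta},e^{-j\beta})\,T,\qquad|\det T|=1,\qquad0\le\beta\le\alpha.$$
Put $a_0=\sin\beta$. Then $\det A=1$ and
$$\det\operatorname{Re}(e^{-j\phi}A)=\cos^2\phi-a_0^2.\tag{25}$$

The inverse of $A$ is its adjugate, which is unitarily similar to $A^{\mathsf T}$. Hence $R_0:=r(A)=r(A^{-1})\le R$. Put $t_0=\sqrt{1-R_0^{-2}}\le\rho/R$.

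Write $\frac12\operatorname{tr}A=\mu e^{j\psi}$ with $\mu>0$. Passing to $A^*$ if necessary, assume $0\le\psi<\pi/2$. Let $\|A\|=e^h$. Computing the Frobenius norm from the Hermitian and skew-Hermitian parts, and using (25), gives
$$\cosh^2h=\mu^2+a_0^2.\tag{26}$$

The characteristic polynomial of $\operatorname{Re}(e^{-j\phi}A)$ is nonnegative at $R_0$:
$$R_0^2-2R_0\mu\cos(\phi-\psi)+\cos^2\phi-a_0^2\ge0.$$
For $x\in[0,1]$, take $\phi=\max\{\arccos x,\psi\}$. Then $\cos(\phi-\psi)\ge x$ and $\cos^2\phi\le x^2$, so
$$R_0^2-2R_0\mu x+x^2-a_0^2\ge0.\tag{27}$$

If $R_0\mu\le1$, put $x=R_0\mu$ in (27). With (26), this gives $\sinh h\le a_0t_0$. Hence $\|A\|/r(A)\le g(a_0,t_0)\le g(a,t_0)$.

If $R_0\mu>1$, put $x=1$. This gives $R_0^2>1+a_0^2$, so $t_0>t_*(a_0)$. Proposition 1 then yields $\|A\|/r(A)\le g(a_0,t_*(a_0))\le g(a,t_*(a_0))$.

*Lower bound.* Take $\beta=\alpha$ and $0\le t\le\rho/R$. Put
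$$\mu^2=1-a^2(1-t^2),\qquad R_0=(1-t^2)^{-1/2}\le R.$$
Since $\mu\ge\cos\alpha$, we can choose $T$ with $|\det T|=1$ such that both diagonal entries of $TT^*$ equal $\mu/\cos\alpha$. Then $\operatorname{tr}A=2\mu$, and (26) gives $\sinh h=at$.

The characteristic polynomial of $\operatorname{Re}(e^{-j\phi}A)$ at $R_0$ equals $(\cos\phi-R_0\mu)^2\ge0$. The mean of its roots is $\mu\cos\phi\le R_0$, so both roots are at most $R_0$. Hence $r(A)=r(A^{-1})\le R_0$ and $\|A\|/r(A)\ge g(a,t)$. ∎
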